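# The almost sure rate of noise free SPSA on quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fixed gain SPSA is considered for positive definite quadratic functions of $p$ variables, measured without noise. For gains below the mean square stability limit by a fixed factor, we prove that the top Lyapunov exponent equals the mean square exponent up to a relative error that decays like a power of $p$, uniformly in the condition number. For Gaussian perturbations this holds for every Hessian. For Bernoulli perturbations we assume that the effective rank of the Hessian is at least 8 and that the gain is at least a fixed fraction of the limit. We also exclude a set of gains of vanishing measure; some exclusion is necessary. If the effective rank is large and the smallest eigenvalue is separated from the others, there is an explicit critical gain. For the gains just described, SPSA is strictly faster than the gradient method at a fixed factor below the critical gain, as conjectured by Gerencsér and Vágó, and strictly slower at a fixed factor above it.

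**Keywords:** stochastic approximation; derivative-free optimization; LMS algorithm; random matrix products; Lyapunov exponents.

## 1 Introduction

This paper determines the almost sure rate of convergence of Spall's simultaneous perturbation stochastic approximation (SPSA) method [16] on large quadratic problems, when the gain is fixed and the function values are exact.

Gerencsér and Vágó showed in [6] that the error is then a product of i.i.d. random matrices applied to the initial error, and that for small gains it decays geometrically with probability 1; see also [7]. The rate is the top Lyapunov exponent $\lambda$ of the product. Guided by Jensen's inequality and by simulations, they conjectured that $\lambda$ is smaller than the exponent of the gradient method with the same gain. Their expression for $\lambda$ involves an unknown invariant measure, and for general matrix products even approximating $\lambda$ is intractable [17].

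The mean square exponent $\lambda_{\rm ms}$ is much better understood. Rates in expectation for random direction methods are given in [12], and exact mean square stability conditions in [15]. The same matrix products govern the LMS filter, whose mean square theory for Gaussian data is classical [4]. For least squares SGD a critical step size was found in [14], in the deterministic dynamics obtained by letting the dimension tend to infinity before the time.

For the almost sure rate such results yield only $\lambda\le\lambda_{\rm ms}$. On a fixed problem the two exponents agree to first order as the gain tends to zero, while for larger gains they can differ substantially [11]. The corresponding notions of stability are nevertheless expected to be close in most cases [10]. We know of no matching lower bound for $\lambda$ that is uniform in the Hessian at gains comparable to the stability limit.

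Our main result, Theorem 2.1, is such a bound. Under the conditions of Section 2, the ratio $\lambda/\lambda_{\rm ms}$ tends to 1 as the dimension or the condition number grows. The random matrices need not be close to their mean. In Section 4 we treat Hessians of large effective rank. There we obtain a scalar formula for $\lambda$ and, given a gap above the smallest eigenvalue, locate the gain at which the conjecture of [6] turns from true to false. Non-quadratic functions are not treated.

## 2 The problem formulation

We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm and $\|\cdot\|_q$ for the $L_q$-norm. For a symmetric matrix $P$ we put $P[x]=x^TPx$. The semidefinite order is denoted by $\preceq$.

Let $L(\theta)=\frac12A[\theta-\theta^*]$ on $\mathbb R^p$, $p\ge2$, where $A$ has eigenvalues $0<\alpha_1\le\dots\le\alpha_p$. Let $v_1$ be a unit eigenvector for $\alpha_1$. The *effective rank* of $A$ is $r=\operatorname{tr}A/\|A\|$. Given i.i.d. copies $\Delta_k$ of a random vector $\Delta$ and a gain $a>0$, consider

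$$\widehat\theta_k=\widehat\theta_{k-1}-a\Delta_k\,\frac{L(\widehat\theta_{k-1}+c_k\Delta_k)-L(\widehat\theta_{k-1}-c_k\Delta_k)}{2c_k}.$$

In the *Bernoulli case* the components of $\Delta$ are independent symmetric signs, and this is the method of [6]. In the *Gaussian case*, $\Delta\sim N(0,I)$, it is the random direction variant. For any perturbation sizes $c_k>0$ the error $x_k=\widehat\theta_k-\theta^*$ satisfies

$$x_k=M_kx_{k-1},\qquad M_k=I-a\Delta_k\Delta_k^TA. \tag{1}$$

In the coordinates $A^{1/2}x$ this is the error recursion of noise free LMS, or least squares SGD, with regressors $A^{1/2}\Delta_k$.

Put $\Pi_k=M_k\cdots M_1$ and define

$$\lambda=\lim_k\frac1k\mathrm E\log\|\Pi_k\|,\qquad \lambda_{\rm ms}=\lim_k\frac1{2k}\log\mathrm E\|\Pi_k\|^2,\qquad \lambda_{\det}=\log\|I-aA\|.$$

For almost every $x_0$ we have $k^{-1}\log|x_k|\to\lambda$ with probability 1 (cf. [5, 6]). The number $\lambda_{\det}$ is the exponent of the gradient method. By Jensen's inequality, $\lambda\le\lambda_{\rm ms}$ and $\lambda_{\det}\le\lambda_{\rm ms}$. Moreover $\lambda_{\rm ms}=\frac12\log\varrho$, where $\varrho$ is the spectral radius of the map $\mathcal LP=\mathrm E\,M_1^TPM_1$ on symmetric matrices.

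The *stability limit* $\bar a$ is the largest gain for which $\lambda_{\rm ms}\le0$. Fix $K\ge1$ and $0<\delta\le1/2$, and put $\Xi=\Delta\Delta^T-I$.

**Condition 2.1** *We have $\mathrm E\,\Xi=0$. For all unit vectors $u,v$ the variable $\zeta=u^T\Xi v$ satisfies $\mathrm E\zeta^2\le K$ and $\mathrm E\zeta^4\le K(\mathrm E\zeta^2)^2$.*

**Condition 2.2** *Either (a) $\mathrm E\zeta^2\ge1/K$ for all unit vectors $u,v$, or (b) $\Delta$ is Bernoulli, $r\ge8$ and $a\operatorname{tr}A\ge\delta$.*

A polynomial $\zeta$ of degree two in independent signs or Gaussians satisfies $\mathrm E\zeta^4\le81(\mathrm E\zeta^2)^2$, by hypercontractivity [13]. Thus Condition 2.1 holds in both cases with $K=81$. The Gaussian case also satisfies Condition 2.2(a), since there $\mathrm E\zeta^2=1+(u^Tv)^2$. In general the components of $\Delta$ need not be independent.

Since $\det M_k=1-aA[\Delta_k]$, closeness to singularity is measured by

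$$J=J(a)=1+\Big\|\log^+\frac1{|1-aA[\Delta]|}\Big\|_4 .$$

**Theorem 2.1** *There are positive constants $c,C,\gamma$, depending only on $K$ and $\delta$, with the following property. Assume Conditions 2.1 and 2.2, and let $a\le(1-\delta)\bar a$ and $a\alpha_1\le c$. Then $\lambda_{\rm ms}<0$ and*

$$1\le\frac{\lambda}{\lambda_{\rm ms}}\le1+CJ\,(a\alpha_1)^\gamma. \tag{2}$$

*In particular $|\lambda|\le\big(1+CJ(a\alpha_1)^\gamma\big)|\lambda_{\det}|$.*

We shall see that $\bar a\le2/\operatorname{tr}A$. Hence $a\alpha_1\le2\alpha_1/\operatorname{tr}A\le2/p$, so $a\alpha_1$ is automatically small if the problem is large or ill-conditioned.

**Remark:** The factor $J$ is usually harmless. Since $\log^4t$ is concave for $t\ge e^3$, for $s>0$ we have

$$J\le1+s^{-1}\log\big(e^3+\mathrm E|1-aA[\Delta]|^{-s}\big).$$

In the Gaussian case take $s=1/4$ and integrate first along the top eigenvector of $A$. This gives $J\le C+\log^+(1/(a\|A\|))$. Thus the error in (2) is $O(p^{-\gamma/2})$ for every Hessian and every $a\le(1-\delta)\bar a$.

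For an arbitrary law take $s=1/2$. For every $S\ge0$ the average of $|1-aS|^{-1/2}$ over $a\in(0,a_0)$ is at most 3. Hence the gains with $J(a)>t$ occupy at most a fraction $40e^{-t/2}$ of any interval $(0,a_0)$. Taking $t=p^{\gamma/2}$, the error in (2) is again $O(p^{-\gamma/2})$ outside a very small set of gains.

Some gains must be excluded. In the Bernoulli case with $A=I$, $a=1/p$ and $p$ a power of two, the product of the matrices $M_k$ over the rows of a Hadamard matrix is zero. Then $\lambda=-\infty$, whereas $\varrho=1-1/p$.

## 3 The proof

The leading eigenvector $Q$ of $\mathcal L$ defines a martingale $Z_n=\varrho^{-n}Q[x_n]$. We show that $\mathrm E\log Z_n$ drops by at most $CJ$ over a period much longer than $1/(a\alpha_1)$.

Our first lemma passes from estimates weighted by $Z_n$, which are accessible through moments, to unweighted ones. It is a version of the stopping argument for $A_\infty$ weights and BMO martingales [3, 9].

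**Lemma 3.1** *Let $Z_n$ be a positive martingale and $h_n$ an adapted process with $\operatorname{Var}(Z_{n+1}/Z_n\mid\mathcal F_n)\le h_n$. Suppose that for all $k$*

$$\mathrm E\Big[\sum_{n=k}^{k+T-1}Z_nh_n\,\Big|\,\mathcal F_k\Big]\le HZ_k .$$

*Then $\mathrm E\sum_{n=k}^{k+T-1}h_n\le8He^{4(H+1)}$ for all $k$.*

*Proof.* We may take $k=0$. Given a stopping time $\tau\le T$, let $\tau'$ be the first $n\in(\tau,T]$ with $Z_n\le Z_\tau/2$, or $T$ if there is none. Condition on $\mathcal F_\tau$. The hypothesis gives $\mathrm E\sum_{\tau\le n<\tau'}h_n\le2H$.

Put $U=Z_{\tau'}/Z_\tau$, so that $\mathrm EU=1$. A positive variable $R$ of mean one satisfies $\mathrm ER\log R\le\operatorname{Var}R$. Summing the increments of $Z_n\log Z_n$ therefore gives $\mathrm EU\log U\le H$, and so $\mathrm EU\log^+U\le H+1$. With $\Lambda=e^{4(H+1)}$ we get $\mathrm E[U;U>\Lambda]\le1/4$. Since $U\le1/2$ when $\tau'<T$,

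$$1\le\tfrac12+\tfrac14+\Lambda\Pr(\tau'=T).$$

Now iterate $\tau\mapsto\tau'$, starting from 0. Each round reaches $T$ with conditional probability at least $1/(4\Lambda)$. The expected number of rounds is thus at most $4\Lambda$, and each contributes at most $2H$ in conditional mean. ∎

From now on $c,C$ denote positive constants depending only on $K$ and $\delta$, which may change from line to line. Put

$$W=aA,\quad b_i=a\alpha_i,\quad \mu=b_1,\quad B=I-W,\quad g_n=Wx_n,\quad E_1=v_1v_1^T.$$

One step of (1) is $x'=Bx-\Xi g$ with $g=Wx$. With $\mathcal NP=\mathrm E\,\Xi P\Xi$ we have

$$\mathcal LP=BPB+W(\mathcal NP)W,\qquad 0\preceq\mathcal NP\preceq K(\operatorname{tr}P)I\quad\text{for }P\succeq0 .$$

We also use the same map with slightly amplified noise,

$$\mathcal L_+P=BPB+(1+\delta/2)\,W(\mathcal NP)W,$$

and we set $q=1+\delta/(16K)$. Bounding higher moments of a product by inflating the variance, as in part (b) below, is a familiar device (cf. [8]).

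**Lemma 3.2** *Assume Condition 2.1 and let $P\succeq0$.*

*(a) $\operatorname{Var}P[x']\le C|g|^2\big(|PBx|^2+(\operatorname{tr}P)^2|g|^2\big)$.*

*(b) $\|P[x_n]\|_q\le(\mathcal L_+^nP)[x_0]$ for every deterministic $x_0$.*

*(c) Suppose that $J<\infty$, $W\preceq K'P$ and $\operatorname{tr}P,\operatorname{tr}W\le K'$. For $x\ne0$ put $w=\mathrm EP[x']$ and $R=P[x']/w$. Then, with $C'$ depending only on $K$ and $K'$,*

$$-\mathrm E\log R\le C'\operatorname{Var}R+C'J\,(|g|^2/w)^{3/2}.$$

*Proof.* Put $\xi=\Xi g$ and $\nu=\mathrm EP[\xi]\le K(\operatorname{tr}P)|g|^2$. Then $w=\mathrm EP[x']=P[Bx]+\nu$. Diagonalizing $P$ and using Minkowski's inequality, we get $\mathrm EP[\xi]^2\le K\nu^2$. Hence

$$\operatorname{Var}P[x']\le8\,\mathrm E(\xi^TPBx)^2+2K\nu^2,$$

which proves (a).

By Cauchy–Schwarz the right hand side is also at most $8Kw\nu$. Hölder's inequality $\mathrm EX^q\le(\mathrm EX)^{2-q}(\mathrm EX^2)^{q-1}$ now gives

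$$\|P[x']\|_q\le w(1+8K\nu/w)^{(q-1)/q}\le w+\delta\nu/2=(\mathcal L_+P)[x].$$

Part (b) follows by conditioning and induction.

For (c) we first note that $\Pr(R<1/8)\le64K(\nu/w)^2$. This is trivial if $\nu>w/2$. Otherwise $P[Bx]\ge w/2$, so $R<1/8$ forces $P[\xi]\ge w/8$, and Markov's inequality applies.

Next, $x=x'+\Delta\,(\Delta^TWx')/(1-W[\Delta])$, and therefore

$$\sqrt{P[x]/P[x']}\le1+\frac{\sqrt{K'P[\Delta]W[\Delta]}}{|1-W[\Delta]|}.$$

The numerator has mean at most $C'$. Also $w\le C'P[x]$, because $|g|^2\le K'^2P[x]$. It follows that $\|\log^+(1/R)\|_4\le C'J$. Finally,

$$-\log R\le1-R+C(R-1)^2+\mathbf 1_{\{R<1/8\}}\log(1/R).$$

Take expectations and apply Hölder's inequality to the last term. ∎

We turn to the second moments. Define the following maps, all of which preserve positive semidefiniteness:

$$\mathcal S_nD=B^nWDWB^n,\qquad \mathcal R_z=\sum_{n\ge0}z^{-n-1}\mathcal S_n\ \ (z>\|B\|^2),\qquad \mathcal R=\mathcal R_1,\qquad \mathcal K=\mathcal N\mathcal R .$$

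Iterating the formula for $\mathcal L$ gives

$$\mathrm ED[g_n]=(\mathcal S_nD)[x_0]+\sum_{k<n}\mathrm E(\mathcal N\mathcal S_{n-1-k}D)[g_k]. \tag{3}$$

We use the Perron–Frobenius theorem for cones [1]: if a linear map on symmetric matrices preserves positive semidefiniteness, then its spectral radius is an eigenvalue with a positive semidefinite eigenvector.

**Lemma 3.3** *Assume Conditions 2.1 and 2.2 and $a\le(1-\delta)\bar a$. Then:*

*(a) $\operatorname{tr}W\le2-2\delta$, $\|B\|=1-\mu$, and $(1-\mu)^2\le\varrho\le1-\delta\mu$.*

*(b) $\mathcal NP+\mathcal K\mathcal NP\succeq c(\operatorname{tr}P)I$ for all $P\succeq0$.*

*(c) $\sum_{n\ge0}\||g_n|^2\|_q\le CW[x_0]$ and $\||g_n|^2\|_q\le CW[x_0]/(n+1)$.*

*Proof.* (a) The map $\mathcal N$ is self-adjoint for the trace inner product. Hence $\mathcal L$ is self-adjoint for $\langle P,P'\rangle=\operatorname{tr}(W^{-1}PW^{-1}P')$. In an eigenbasis of $A$,

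$$\langle P-\mathcal LP,P\rangle=\sum_{i,j}\Big(\frac1{b_i}+\frac1{b_j}-1\Big)P_{ij}^2-\operatorname{tr}(P\,\mathcal NP). \tag{4}$$

At the gain $\bar a$ this form is nonnegative. For $P=W$ it equals $2\operatorname{tr}W-\mathrm EW[\Delta]^2$, so $\bar a\operatorname{tr}A\le2$. At the gain $a$ we thus have $\operatorname{tr}W\le2-2\delta$. This gives $\|B\|=1-\mu$ and

$$\|WB^n\|\le\frac C{n+1},\qquad \frac W2\preceq\mathcal RI\preceq\frac W{2\delta}. \tag{5}$$

At the gain $a$ the sum in (4) equals $\operatorname{tr}(P\,\mathcal R^{-1}P)$. Each of its coefficients at $\bar a$ is at most $1-\delta$ times its value at $a$. Therefore, for all symmetric $P$,

$$\operatorname{tr}(P\,\mathcal NP)\le(1-\delta)\operatorname{tr}(P\,\mathcal R^{-1}P). \tag{6}$$

So (4) is at least $\delta(1-\|B\|^2)\langle P,P\rangle$, which gives $\varrho\le1-\delta\mu$. The lower bound on $\varrho$ is $\lambda_{\det}\le\lambda_{\rm ms}$.

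(b) Under Condition 2.2(a) the first term suffices. In the Bernoulli case, in the original coordinates,

$$\mathcal NP=(\operatorname{tr}P)I+P-2\operatorname{diag}P. \tag{7}$$

Let $\operatorname{tr}P=1$, $F=\mathcal R\mathcal NP$ and $\beta=\|\mathcal RI\|=b_p/(2-b_p)$. By (7) we have $\|F\|\le2\beta$ and $\operatorname{tr}F\ge\operatorname{tr}\mathcal RI-2\beta$. Since $r\ge8$, we have $\beta\le(\operatorname{tr}W)/14$. Using (7) again,

$$\mathcal NF\succeq(\operatorname{tr}F-2\|F\|)I\succeq\big(\tfrac12\operatorname{tr}W-6\beta\big)I\succeq\tfrac{\delta}{14}I .$$

(c) The map $\mathcal K$ is similar to the self-adjoint map $\mathcal R^{1/2}\mathcal N\mathcal R^{1/2}$. By (6) and the Perron–Frobenius theorem, the latter has norm at most $1-\delta$. Consequently

$$\operatorname{tr}\mathcal R\mathcal K^jI\le C(1-\delta)^j,\qquad \mathcal R\mathcal K^jI\preceq C(1-\delta)^jW. \tag{8}$$

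The second bound follows from the first, from (5) and from $\mathcal NP\preceq K(\operatorname{tr}P)I$. Now expand

$$\mathcal L_+^n(W^2)=\sum_{j\ge0}(1+\delta/2)^j\sum_{n_0+\dots+n_j=n-j}\mathcal S_{n_j}\mathcal N\cdots\mathcal S_{n_1}\mathcal N\mathcal S_{n_0}I .$$

By (8) the sum over all $n$ is $\preceq CW$.

For fixed $n$, every term has an index $i$ with $n_i+1\ge(n+1)/(j+1)$. For this factor (5) gives $\mathcal S_{n_i}D\preceq C\frac{j+1}{n+1}\|D\|W$ whenever $D\succeq0$. Fix $i$ and sum freely over the other indices, which determine $n_i$. The norms $\|D\|$ add up to at most $C(1-\delta)^i$, by the trace bound in (8). The remaining factors, summed and applied to $W\preceq2\mathcal RI$, give at most $C(1-\delta)^{j-i}W$. Thus

$$\mathcal L_+^n(W^2)\preceq\frac C{n+1}\sum_j(j+1)^2(1-\delta/2)^j\,W\preceq\frac C{n+1}W .$$

Both claims now follow from Lemma 3.2(b). ∎

*Proof of Theorem 2.1.* We may assume $J<\infty$, so that $M_k$ is invertible with probability 1. Fix $x_0\ne0$, recall that $\mu$ is small, and put

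$$\gamma=(q-1)/3,\qquad m=\lceil1/\mu\rceil,\qquad \ell=1+\log m,\qquad T=\lfloor\mu^{-1-\gamma}\rfloor .$$

By Lemma 3.3(a), $\varrho^{-2m}\le C$.

*Step 1: the martingale.* Choose $Q\succeq0$ with $\mathcal LQ=\varrho Q$ and $\operatorname{tr}Q=1$, and put $N=\mathcal NQ$. Iterating $\varrho Q=BQB+WNW$ gives $Q\succeq\mathcal RN$, and hence $N\succeq\mathcal KN$. By Lemma 3.3(b), $cI\preceq N\preceq KI$.

Evaluating the equation for $Q$ at $v_1$ now shows that $\varrho>(1-\mu)^2$. Thus $Q=\mathcal R_\varrho N$, and $c\,\mathcal R_\varrho I\preceq Q\preceq K\mathcal R_\varrho I$. With

$$\psi=\frac{\mu^2}{\varrho-(1-\mu)^2}$$

we obtain

$$Q\succeq cW,\qquad Q\succeq c\psi E_1,\qquad \psi\le C. \tag{9}$$

In particular $Z_n=\varrho^{-n}Q[x_n]$ is a positive martingale, and $y(x)=|Wx|^2/Q[x]\le C$.

*Step 2: one step of the martingale.* Write

$$Q=\sum_{n<m}\varrho^{-n-1}\mathcal S_nN+Q',\qquad Q'=\varrho^{-m}B^mQB^m\preceq Q.$$

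By (5), the sum maps $Bx$ to a vector of length at most $C\ell|g|$. Also by (5),

$$\|Q'\|\le C\max_i\frac{b_i^2(1-b_i)^{2m}}{\varrho-(1-b_i)^2}\le C\psi .$$

Since $Q[Bx]\le Q[x]$, we get $|QBx|^2\le C(\ell^2y+\psi)Q[x]$. We also have $|QBx|^2\le Q[x]$, because $\|Q\|\le1$. Define

$$h(x)=\psi y+y\min(1,\ell\sqrt y).$$

For $R=Q[x']/(\varrho Q[x])$, parts (a) and (c) of Lemma 3.2 give

$$\operatorname{Var}R\le Ch(x),\qquad -\mathrm E\log R\le CJh(x). \tag{10}$$

In Steps 3 and 4 we prove that, for every $x_0\ne0$,

$$\mathrm E\sum_{n<T}Z_nh(x_n)\le CZ_0. \tag{11}$$

Normalize $Z_0=1$ and put $G_n=Z_ny(x_n)=\varrho^{-n}|g_n|^2$. Lemma 3.3(c) and (9) give

$$\sum_{n<2m}\mathrm EG_n\le C,\qquad \|G_n\|_q\le C\mu\quad(m\le n<2m). \tag{12}$$

*Step 3: the first term of $h$.* Apply (12) on consecutive blocks, using the Markov property and $\mathrm EZ_k=1$. This gives

$$\psi\sum_{n<T}\mathrm EG_n\le C(1+T\mu\psi). \tag{13}$$

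This suffices if $\psi\le\sqrt\mu$. For larger $\psi$ we use the fact that noise accumulates in the direction $v_1$.

Put $z=\varrho(1+1/T)$, which is at most 1 for small $\mu$. For $D\succeq0$ let

$$\Gamma(D)=\sum_{n\ge0}z^{-n-1}\mathrm ED[g_n].$$

This is finite, since $\mathrm E|g_n|^2\le C\varrho^n$. By (3), $\Gamma(D)\ge\Gamma(\mathcal N\mathcal R_zD)\ge\Gamma(\mathcal KD)$. Apply this to $D=E_1$ and to $D=\mathcal NE_1$, and use Lemma 3.3(b):

$$\Gamma(E_1)\ge\frac{\mu^2}{z-(1-\mu)^2}\,\Gamma(\mathcal NE_1)\ge\frac{c\mu^2}{1/T+\mu^2/\psi}\,\Gamma(I).$$

On the other hand $E_1[g_n]\le C\mu^2Q[x_n]/\psi$ by (9), so $\Gamma(E_1)\le C\mu^2T/\psi$. Since $\sum_{n<T}\mathrm EG_n\le e\,\Gamma(I)$, we conclude that

$$\psi\sum_{n<T}\mathrm EG_n\le C(1+T\mu^2/\psi). \tag{14}$$

The smaller of the bounds (13) and (14) is at most $C(1+T\mu^{3/2})\le C$.

*Step 4: the second term of $h$.* Put $F_n=G_n\min(1,\ell\sqrt{y(x_n)})$, and let $\tau$ be the first $n$ with $Z_n\le\sqrt\mu$. Restarting (12) at $\tau$ gives

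$$\mathrm E\sum_{\tau\le n<2m}F_n\le C\sqrt\mu .$$

For $n<\tau$ we have $y(x_n)\le G_n/\sqrt\mu$. Since $q-1\le1/2$, this gives $F_n\le(\ell^2/\sqrt\mu)^{q-1}G_n^q$. By the second part of (12),

$$\sum_{m\le n<2m}\mathrm EF_n\le C\sqrt\mu+C(\ell^2\sqrt\mu)^{q-1}\le C\mu^\gamma .$$

Conditioning at time $(j-1)m$ gives the same bound on every block $[jm,(j+1)m)$ with $j\ge1$. At most $T/m\le\mu^{-\gamma}$ such blocks are needed, and the block $[0,m)$ contributes at most $C$. This proves (11).

*Step 5: conclusion.* By (10), (11) and the Markov property, Lemma 3.1 applies with $h_n=Ch(x_n)$ and a constant $H$. The second part of (10) then gives $\mathrm E\log Z_{kT}\ge-CJk$. Since $Q[x_n]\le\|\Pi_n\|^2|x_0|^2$, we obtain

$$\lambda\ge\lambda_{\rm ms}-CJ/T\ge\lambda_{\rm ms}-CJ\mu^{1+\gamma}.$$

As $\lambda\le\lambda_{\rm ms}\le-\delta\mu/2$, this proves (2). The last assertion follows from $\lambda_{\det}\le\lambda_{\rm ms}<0$. ∎

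## 4 The critical gain

In this section $\Delta$ is Bernoulli or Gaussian, and constants depend only on $\delta$. Let $\sigma=\sigma(a)$ be the unique solution in $(-\infty,\alpha_1)$ of

$$a\sum_{i=1}^p\frac{\alpha_i^2}{\alpha_i-\sigma}=2. \tag{15}$$

Equations of this type are known from the mean square theory [4, 14]. We show that (15) also gives the almost sure rate.

**Theorem 4.1** *There are $C,\gamma>0$ such that, if $\delta\le a\operatorname{tr}A\le2-\delta$ and $r\ge C$, then*

$$\Big|\frac{\lambda}{-a\sigma}-1\Big|\le C\big(r^{-1/2}+J(a\alpha_1)^\gamma\big).$$

*Proof.* In the Gaussian case $\mathcal NP=(\operatorname{tr}P)I+P$. Together with (7), this shows that in both cases

$$\|\mathcal NP+P-(\operatorname{tr}P)I\|\le2\|P\|\qquad(P\succeq0). \tag{16}$$

For $0\le s<\mu$ put $P_s=W^2(W-sI)^{-1}$. Then $\|P_s\|\le b_p\mu/(\mu-s)$. Since $WP_s=W^2+sP_s$,

$$\mathcal LP_s=(1-2s)P_s+W(\mathcal NP_s+P_s-2I)W. \tag{17}$$

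Hence $\varrho\le1-2s$ if $\operatorname{tr}P_s\le2-2\|P_s\|$, and $\varrho\ge1-2s$ if $\operatorname{tr}P_s\ge2+2\|P_s\|$. Taking $s=0$ gives

$$\bar a\ge\frac2{\operatorname{tr}A+2\|A\|}. \tag{18}$$

So for large $r$ Theorem 2.1 applies with $\delta/4$ in place of $\delta$. It remains to compute $\lambda_{\rm ms}$.

The function $f(s)=\operatorname{tr}P_s$ is convex, with $f(0)\le2-\delta$ and $f(a\sigma)=2$. Let $\epsilon=(2b_p/\delta)^{1/2}\le Cr^{-1/2}$. Then $2\|P_s\|\le\epsilon\delta$ whenever $s\le(1-\epsilon)\mu$.

By convexity $f((1-\epsilon)a\sigma)\le2-\epsilon\delta$, so $\varrho\le1-2(1-\epsilon)a\sigma$. If $(1+\epsilon)a\sigma\le(1-\epsilon)\mu$, then similarly $\varrho\ge1-2(1+\epsilon)a\sigma$. Otherwise

$$\varrho\ge1-2\mu\ge1-2\,\frac{1+\epsilon}{1-\epsilon}\,a\sigma .$$

In either case $\lambda_{\rm ms}=-a\sigma(1+O(r^{-1/2}))$. ∎

For $\alpha_2>\alpha_1$ define the *critical gain*

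$$a_c=2\Big/\sum_{i\ge2}\frac{\alpha_i^2}{\alpha_i-\alpha_1}.$$

**Theorem 4.2** *There are $c,C>0$ such that the following holds whenever $\alpha_2\ge(1+\delta)\alpha_1$, $\delta\le a\operatorname{tr}A\le1/\delta$ and $r\ge C$.*

*(i) If $a\le(1-\delta)a_c$, then $\lambda\le\lambda_{\det}-c(a\alpha_1)^2$.*

*(ii) If $a\ge(1+\delta)a_c$ and $J\le c\sqrt r$, then $\lambda\ge\lambda_{\det}+c\,a\alpha_1$.*

In the Gaussian case the condition on $J$ is automatic for large $r$, by the Remark in Section 2. The improvement in (i) is invisible in mean square, since $\lambda_{\rm ms}\ge\lambda_{\det}$.

*Proof of (i).* Here $\mu\le b_p\le C/r$ is small, and $\lambda_{\det}=\log(1-\mu)$. We may assume $\lambda>-\infty$. Let $P$ have the eigenvectors of $A$, with eigenvalue 0 on $v_1$ and eigenvalues $b_i^2/(b_i-\mu)$ for $i\ge2$. Then

$$P\preceq CW,\qquad \operatorname{tr}P\le2-2\delta,\qquad WP=\mu P+W^2-\mu^2E_1 .$$

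Since $\operatorname{tr}W\le\operatorname{tr}P+\mu$, (18) shows that Lemma 3.3(b) is available for large $r$, with $\delta/2$ in place of $\delta$. From (16) we get

$$\mathcal L_+P\preceq(1-\mu)^2P+2\mu^2E_1-\tfrac\delta2W^2,\qquad \mathcal L_+E_1\preceq(1-\mu)^2E_1+4W^2 .$$

Put $V=E_1+(8/\delta)P$ and $\mathcal M=(1-\mu)^{-2}\mathcal L_+$. Then

$$\mathcal MV\preceq(1+C\mu^2)V,\qquad \mathcal MP\preceq P-\tfrac\delta2W^2+C\mu^2V\preceq(1-c\mu)P+C\mu^2V .$$

Now let $T=2\lceil\mu^{-3/2}\rceil$. Iterating and summing these inequalities gives

$$\mathcal M^TV\preceq(1+C\sqrt\mu)V,\qquad \mathcal M^TP\preceq C\mu V,\qquad \sum_{n<T}\mathcal M^n(W^2)\preceq C(P+\sqrt\mu\,V).$$

Let $X_n=(1-\mu)^{-n}x_n$ and $Y_n=v_1^TX_n$. Then $Y_n$ is a martingale with increments $d_n=-(1-\mu)^{-1}v_1^T\Xi_{n+1}WX_n$. Put $U=Y_T-Y_0$ and $V_0=V[X_0]$. Burkholder's inequality [2] gives $\|U^2\|_q\le C\|\sum_{n<T}d_n^2\|_q$. Hence, by Lemma 3.2(b),

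$$\|V[X_T]\|_q\le(1+C\sqrt\mu)V_0,\qquad \mathrm EP[X_T]\le C\mu V_0,\qquad \|U^2\|_q\le C(P[X_0]+\sqrt\mu\,V_0). \tag{19}$$

We also need a lower bound on $\mathrm EU^2$. With $D=\mathcal NE_1$, formula (3) gives

$$\mathrm EU^2\ge\sum_{n<T}\mathrm ED[WX_n]\ge\sum_{k<T/2}\mathrm E\Big(\mathcal N\sum_{j<T/2}\mathcal S_jD\Big)[WX_k].$$

The matrix in parentheses differs from $\mathcal KD$ by at most $C(1-\mu)^T$ in norm. Adding the two lower bounds and using Lemma 3.3(b), we obtain

$$\mathrm EU^2\ge c\sum_{k<T/2}\mathrm E|WX_k|^2\ge c\sum_{k<T/2}|\mathrm EWX_k|^2\ge c\big(\sqrt\mu\,Y_0^2+P[X_0]\big). \tag{20}$$

The last step uses $\mathrm EX_k=(1-\mu)^{-k}B^kX_0$ and $\sum_{k<T/2}b_i^2(1-b_i)^{2k}\ge b_i/4$.

Call a state $X$ *aligned* if $P[X]\le\sqrt\mu\,(v_1^TX)^2$. From any nonzero state, (19) and (20) give $\mathrm EY_T^2\ge cV_0$ and $\|Y_T^2\|_q\le2V_0$. By the Paley–Zygmund inequality, $Y_T^2\ge cV_0$ with probability at least $c$. Together with the bound on $\mathrm EP[X_T]$, this shows that $X_T$ is aligned with probability at least $c$. Moreover $\mathrm E\log(V[X_T]/V_0)\le C\sqrt\mu$.

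Now start from an aligned state, normalized by $Y_0=1$, so that $1\le V_0\le2$. By (19) and Markov's inequality, $X_T$ is aligned with probability at least $1-C\sqrt\mu$. For $t\ge0$ we have the elementary inequality

$$\log\big((1+U)^2+t\big)\le2U-\tfrac12U^2+\tfrac32U^2\mathbf 1_{\{|U|>1/2\}}+4t .$$

Take $t=(8/\delta)P[X_T]$ and use $\mathrm EU=0$, (19) and (20):

$$\mathrm E\log(V[X_T]/V_0)\le-c\sqrt\mu+C\mu^{q/2}+C\mu\le-c\sqrt\mu .$$

Finally, choose $x_0$ uniformly on the unit sphere, independently of the perturbations. Then $\mathrm E\log|x_n|-\mathrm E\log\|\Pi_n\|$ is bounded in $n$. The probability $\pi_k$ that $X_{kT}$ is not aligned satisfies $\pi_{k+1}\le(1-c)\pi_k+C\sqrt\mu$, so $\limsup_k\pi_k\le C\sqrt\mu$. Therefore

$$2T(\lambda-\lambda_{\det})=\lim_k\frac1k\mathrm E\log V[X_{kT}]\le-c\sqrt\mu+C\mu,$$

which proves (i).

*Proof of (ii).* Take $s=(1-\delta^2/2)\mu$. For $i\ge2$ we have $b_i-s\le(1+\delta/2)(b_i-\mu)$, so $\operatorname{tr}P_s\ge2+\delta/2$. Also $W\preceq P_s\preceq CW$ and $\|P_s\|\le C/r$. By (16) and (17),

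$$w=\mathrm EP_s[x']\ge(1-2s)P_s[x]+\tfrac\delta4|g|^2 .$$

Put $y=|g|^2/w$, so that $y\le C/r$. Parts (a) and (c) of Lemma 3.2 give

$$\mathrm E\log\frac{P_s[x']}{(1-2s)P_s[x]}\ge y\Big(\frac\delta4-\frac Cr-\frac{CJ}{\sqrt r}\Big)\ge0 .$$

Hence $2\lambda\ge\log(1-2s)$. Since $1-2s=(1-\mu)^2+\delta^2\mu-\mu^2$, the claim follows. ∎

## 5 Examples

Let $A=\operatorname{diag}(1,2,\dots,2)$ and $a=t/p$, with $0<t<1$ fixed. For Bernoulli or Gaussian perturbations we have $J=O(\log p)$ as $p\to\infty$. Solving (15), we obtain from Theorem 4.1

$$p\lambda\to-t\min\{1,\,2(1-t)\},\qquad\text{whereas}\qquad p\lambda_{\det}\to-t .$$

Here $a_c=1/(2p-2)$, about half of the stability limit. For $t<1/2$ and large $p$, SPSA converges strictly faster per iteration than the gradient method with the same gain, although it uses only two function values per step. The relative advantage tends to zero. For $t>1/2$ the ratio of the two exponents tends to $2(1-t)<1$.

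Next let the eigenvalues of $A$ be $1,2^{-2},\dots,p^{-2}$, with Gaussian perturbations. The effective rank is below 2, so Section 4 does not apply, but Theorem 2.1 does. For $a\le(1-\delta)\bar a$ it gives $\lambda=\frac12(1+O(p^{-\gamma}))\log\varrho$. By the Gaussian mean square theory [4], $\varrho$ is the largest root of

$$\sum_i\frac{b_i^2}{\varrho-1+2b_i-2b_i^2}=1 .$$

Our constants have not been optimized, and they give no numerical information in the dimensions 20 and 50 simulated in [6]. Under the conditions of Theorem 2.1, however, and away from the exceptional gains, an improvement over $\lambda_{\det}$ by a fixed factor cannot persist as the dimension grows.## References

[1] A. Berman and R.J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences.* SIAM, Philadelphia, 1994.

[2] D.L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1:19–42, 1973.

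[3] R.R. Coifman and C. Fefferman. Weighted norm inequalities for maximal functions and singular integrals. *Studia Math.*, 51:241–250, 1974.

[4] A. Feuer and E. Weinstein. Convergence analysis of LMS filters with uncorrelated Gaussian data. *IEEE Trans. Acoust. Speech Signal Process.*, 33:222–230, 1985.

[5] H. Furstenberg and H. Kesten. Products of random matrices. *Ann. Math. Statist.*, 31:457–469, 1960.

[6] L. Gerencsér and Zs. Vágó. SPSA in noise free optimization. In *Proceedings of the American Control Conference*, Chicago, 2000.

[7] L. Gerencsér and Zs. Vágó. The mathematics of noise-free SPSA. In *Proceedings of the 40th IEEE Conference on Decision and Control*, 2001.

[8] D. Huang, J. Niles-Weed, J.A. Tropp, and R. Ward. Matrix concentration for products. *Found. Comput. Math.*, 22:1767–1799, 2022.

[9] N. Kazamaki. *Continuous Exponential Martingales and BMO.* Lecture Notes in Mathematics 1579. Springer, 1994.

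[10] A. Meterez, P.A. Nair, D. Morwani, C. Pehlevan, S. Kakade, and A. Damian. A defense of the quadratic model. arXiv:2607.21716, 2026.

[11] V.H. Nascimento and A.H. Sayed. On the learning mechanism of adaptive filters. *IEEE Trans. Signal Process.*, 48:1609–1625, 2000.

[12] Yu. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 17:527–566, 2017.

[13] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[14] C. Paquette, K. Lee, F. Pedregosa, and E. Paquette. SGD in the large: average-case analysis, asymptotics, and stepsize criticality. arXiv:2102.04396, 2021.

[15] M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, and S. Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.

[16] J.C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Contr.*, 37:332–341, 1992.

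[17] J.N. Tsitsiklis and V.D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard, when not impossible, to compute and to approximate. *Math. Control Signals Systems*, 10:31–40, 1997.
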